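# Limit Laws for Elliptic Integral Functionals of Kernel Density Estimators without Smoothness of the Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the kernel plug-in estimator of an integral functional of a density and its derivatives, standardized by its own mean and variance, is asymptotically normal whether or not its linear term dominates. The integrand satisfies growth and ellipticity conditions and may be singular at zero. The kernel belongs to a class containing the Gaussian, and $n^{\tau-1}\le h^d\le n^{-\tau}$ for some $\tau>0$. For the Fisher information, its higher order analogues and the entropy, the density is arbitrary. For integrated squared derivatives it need only belong to some $L^r$, $r>2$. The law of the iterated logarithm holds along the powers of 2, and along all integers under further conditions, one being that the bandwidth changes rarely. For the Fisher information on the line with the double exponential kernel, we find the exact order of the variance and, when the information is finite, a necessary and sufficient condition for strong consistency.

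**Keywords:** Kernel Density Estimators, Integral Functionals, Fisher Information, Central Limit Theorem, Law of the Iterated Logarithm.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with Lebesgue density $f$ on $\mathbb R^d$. Asymptotic variances, optimal bandwidths and measures of information often depend on $f$ through a functional

$$T(f)=\int\varphi(\mathbf Df(x),x)\,dx,\qquad \mathbf Df=(\partial^\beta f)_{|\beta|\le k}.\tag{1}$$

The standard examples are

$$T_1(f)=\int|\nabla f|^2,\qquad T_2(f)=\int f^2,\qquad T_3(f)=\int f\log f,\qquad I(f)=\int\frac{|\nabla f|^2}{f}.$$

The Fisher information $I$ is the hardest of these, since it both contains a derivative and is singular at $f=0$. We study the untruncated plug-in estimator $T(\widehat f_h)$, where

$$\widehat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_h=E\widehat f_h.\tag{2}$$

Throughout the paper $h=h_n$ and $K$ satisfy the following conditions.

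(h) $n^{\tau-1}\le h^d\le n^{-\tau}$ for some $\tau>0$ and all large $n$.

(K.i) $K$ is a bounded probability density, is a nonincreasing function of $|y|$, and $\int K^\varepsilon<\infty$ for all $\varepsilon>0$.

(K.ii) $K$ has weak derivatives up to order $k$, and $|\partial^\beta K|\le C_\varepsilon K^{1-\varepsilon}$ for $|\beta|\le k$ and $0<\varepsilon<1$.

Some results also use

(K.iii) $\log K$ is Lipschitz, and $|\partial^\beta K|\le CK$ for $|\beta|\le k$.

The Gaussian kernel satisfies (K.i) and (K.ii) for all $k$, and the uniform and Epanechnikov kernels do so for $k=0$. All three kernel conditions hold for $c\exp(-\sqrt{1+|y|^2})$, and for the double exponential kernel $ce^{-|y|}$ when $k\le1$.

Eggermont and LaRiccia (1999) wrote $T_3(\widehat f_h)$, for smooth $f$, as an average of independent variables plus a negligible remainder. Mason (2003) did this for a class of functionals without derivatives that contains $T_2$, and deduced a central limit theorem [CLT] and a law of the iterated logarithm [LIL]. He asked for a general method giving the limit distribution and exact almost sure rate of $T(\widehat f_h)$, derivatives included, under minimal assumptions.

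Mason, Nadaraya and Sokhadze (2010) and Nadaraya and Sokhadze (2015) admit derivatives, but work with smooth densities and with bandwidths for which the Taylor remainder is negligible. Second order terms have been treated for quadratic functionals (Hall, 1984; Giné and Mason, 2004; Robins et al., 2016). For $I$, the work beginning with Bhattacharya (1967) concerns truncated or clipped estimators under conditions on $f$; see Cao et al. (2020). The result closest in spirit to ours is the CLT of Giné, Mason and Zaitsev (2003) for $\int|\widehat f_h-f_h|$, which holds for every density.

We answer Mason's question on the limit distribution for the class of integrands defined in Section 2, which contains all four examples. Put

$$\sigma_n^2=\operatorname{Var}T(\widehat f_h),\qquad W_n=\frac{T(\widehat f_h)-ET(\widehat f_h)}{\sigma_n}.\tag{3}$$

Theorem 2 shows that $W_n$ converges to the standard normal law at a polynomial rate. For $I$ and $T_3$ nothing is assumed about $f$, and for $T_1$ and $T_2$ only that $f\in L^r$ for some $r>2$. Since $T(f)$ need not exist, we center at the mean.

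Theorem 3 gives the LIL along the powers of 2 in the same generality. It gives the full LIL for rarely changing bandwidths under a variance condition. We verify that condition for $T_1$ and $T_2$, for $T_3$ under (K.iii), and for $I$ on the line with the double exponential kernel. In the last case Theorem 4 also characterizes consistency among bandwidths satisfying (h).

## 2 Representations of Integral Functionals

Let $u=(u_\beta)_{|\beta|\le k}$. We take $\varphi(u,x)$ measurable and twice continuously differentiable in $u$ on $\{u_0>0\}$, with $\varphi(0,x)=0=\lim_{t\downarrow0}\varphi(tu,x)$. Subscripts denote derivatives in $u$. Put

$$\lambda=1+\max_{0<|\beta|\le k}|u_\beta/u_0|^{1/|\beta|},$$

with $\lambda=1$ if $k=0$. Our conditions are as follows.

(φ.i) For some $\alpha\ge0$,
$$|\varphi_\beta|\le C\lambda^{2k-|\beta|}(1+u_0)^\alpha(1+|\log u_0|),\qquad |\varphi_{\beta\gamma}|\le C\lambda^{2k-|\beta|-|\gamma|}\frac{(1+u_0)^\alpha}{u_0}.$$

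(φ.ii) There are a nonzero vector $(w_\beta)_{|\beta|=k}$ and an open set $O\subset(0,\infty)\times\mathbb R^d$, containing $(f(X),X)$ with positive probability, such that whenever $(u_0,x)\in O$,
$$\sum_{|\beta|=|\gamma|=k}\varphi_{\beta\gamma}(u,x)z_\beta z_\gamma\ge\Big(\sum_{|\beta|=k}w_\beta z_\beta\Big)^2\quad\text{for all }z.$$

(f) $f\in L^r$ for some $r\ge1$ with $r>2\alpha$.

**Remark 1.** Condition (f) is empty when $\alpha<1/2$. Condition (φ.i) holds with $\alpha=0$ for $T_3$. It also holds with $\alpha=0$ when $\varphi=u_0Q(u/u_0)$ for a polynomial $Q$ of weight at most $2k$, where $u_\beta$ has weight $|\beta|$. This covers $I$ and, for all $k\geq1$,
$$\int|\nabla^kf|^2/f,\qquad\int|\nabla^k\sqrt f|^2,\qquad\int f|\nabla^k\log f|^2.$$
For $\int|\nabla^kf|^2$, which includes $T_1$ and $T_2$, take $\alpha=1$. In all these examples (φ.ii) holds for every $f$, with $O=(1/L,L)\times\mathbb R^d$ and $L$ large.

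For singular integrands the remainder is governed by

$$N_n=\sum_{z\in\mathbb Z^d}\min\big(n\Pr\{X/h\in z+[0,1)^d\},\,1\big),\tag{4}$$

which has the order of the expected number of grid cubes of side $h$ occupied by the sample. We distinguish two cases.

(A) The $\varphi_{\beta\gamma}$ are bounded and $f\in L^2$. Here put $\nu_n=h^{-d}$.

(B) $\alpha=0$ and (K.iii) holds. Here put $\nu_n=N_n$.

Define

$$Z_n(x)=\sum_{|\beta|\le k}h^{-d-|\beta|}\int\varphi_\beta\Big(\mathbf D\big(f_h+\tfrac1{nh^d}\big)(y),y\Big)\,(\partial^\beta K)\Big(\frac{y-x}h\Big)dy.\tag{5}$$

**Theorem 1.** *Assume (h), (K.i), (K.ii), (φ.i), and either (A) or (B). Then*

$$T(\widehat f_h)-ET(\widehat f_h)=\frac1n\sum_{i=1}^n\{Z_n(X_i)-EZ_n(X)\}+R_n,\qquad ER_n^2\le\frac{C\nu_n}{n^2h^{4k}}.\tag{6}$$

### 2.1 A Change of Scale

In all proofs $n$ is large, and $c,C$ are positive constants not depending on $n$. Put $m=nh^d$ and $\xi_i=X_i/h$. Let $P$ be the law of $\xi_1$ and let $\mu=nP$. A *cell* is a cube $z+[0,1)^d$, $z\in\mathbb Z^d$, and $\mu_x$ is the $\mu$-measure of the cell containing $x$. Thus $N_n=\sum_z\min(\mu_z,1)$.

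Write $\mathbf K=\mathbf DK$, $\mathbf K_x(y)=\mathbf K(y-x)$, $K_x(y)=K(y-x)$ and
$$G=\sum_{i=1}^n\mathbf K_{\xi_i},\qquad g=\sum_{i=1}^nK_{\xi_i},\qquad\bar G=EG,\qquad\bar g=Eg.$$
Then $\bar g(y)=mf_h(hy)$, and

$$J:=nh^{2k}T(\widehat f_h)=\int\Phi(G(y),y)\,dy,\qquad\Phi(v,y)=mh^{2k}\varphi\Big(\Big(\frac{v_\beta}{mh^{|\beta|}}\Big)_\beta,hy\Big).\tag{7}$$

We set $s_n^2=\operatorname{Var}J$ and suppress the second argument of $\Phi$. In these variables $h\lambda=h+\max_{\beta\ne0}|v_\beta/v_0|^{1/|\beta|}$, and (φ.i) gives

$$|\Phi_{\beta\gamma}(v)|\le C(h\lambda)^{2k-|\beta|-|\gamma|}(1+v_0/m)^\alpha/v_0.\tag{8}$$

Suppose that $v=\int\mathbf K_x(y)\pi(dx)\neq0$ for a measure $\pi$ of mass at most $n$. Then $v_0\le Cn$. By (K.ii) and Hölder's inequality, $|v|\le C_\varepsilon v_0(n/v_0)^\varepsilon$ for every small $\varepsilon>0$. Consequently

$$|\nabla\Phi(v)|+v_0|\nabla^2\Phi(v)|\le C_\varepsilon n^{2\varepsilon}v_0^{-\varepsilon}(1+v_0/m)^\alpha.\tag{9}$$

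Integration from $0$ to $v$ yields $|\Phi(v)|\le n^Cv_0^{1-2\varepsilon}$. Hence $J$ is well defined, $|J|\le n^C$, and $\Phi$ is continuous at $0$ along such vectors.

For a statistic $F$, let $D_i^xF$ be its value when $\xi_i$ is replaced by $x$, minus its value when the $i$th observation is deleted. Norming constants are not changed by a deletion. If $G^i$ and $G^{ij}$ denote $G$ with the indicated terms deleted, then

$$D_i^xJ=\int\!\int_0^1\nabla\Phi(G^i+t\mathbf K_x)\cdot\mathbf K_x\,dt\,dy,\tag{10}$$

$$D_i^xD_j^{x'}J=\int\!\int_0^1\!\!\int_0^1\nabla^2\Phi(G^{ij}+t\mathbf K_x+t'\mathbf K_{x'})[\mathbf K_x,\mathbf K_{x'}]\,dt\,dt'\,dy.\tag{11}$$

The integrands are read as zero where a kernel factor vanishes.

### 2.2 Proof of Theorem 1

We prove a little more, for use in Section 4. Let $\mathbf e=(1,0,\dots,0)$ and
$$\ell(x)=\int\nabla\Phi(\bar G+\mathbf e)\cdot\mathbf K_x\,dy=h^{2k}Z_n(hx).$$
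Keeping $n$ and $h$ fixed, define for $n\le l\le2n$
$$J_l=\int\Phi\Big(\frac nl\sum_{i\le l}\mathbf K_{\xi_i}\Big)dy,\qquad U_l=J_l-\frac nl\sum_{i\le l}\ell(\xi_i).$$
Thus $J_l$ is $nh^{2k}$ times the estimator based on $l$ observations and bandwidth $h$. Theorem 1 is the case $l=n$ of the first bound below.

**Lemma 1.** *Under the assumptions of Theorem 1, for $n\le l\le l'\le2n$ and $\theta=(l'-l)/n$,*

$$\operatorname{Var}U_l\le C\nu_n,\qquad\operatorname{Var}(U_{l'}-U_l)\le C\theta^{1/4}\nu_n.\tag{12}$$

*Proof.* We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_i\int E(D_i^xF)^2P(dx)$. For $i\le l$ put $v_l=\frac nl(\sum_{j\le l,\,j\ne i}\mathbf K_{\xi_j}+t\mathbf K_x)$. Then
$$D_i^xU_l=\frac nl\int\!\int_0^1\{\nabla\Phi(v_l)-\nabla\Phi(\bar G+\mathbf e)\}\cdot\mathbf K_x\,dt\,dy.$$
Let $v=v_l$. Let either $v'=v_{l'}$, or $v'=\bar G+\mathbf e$, in which case read $\theta$ as $1$. Put
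$$\Delta(x)=\int\!\int_0^1\|\nabla\Phi(v)-\nabla\Phi(v')\|_2\,|\mathbf K_x|\,dt\,dy.$$
It suffices to prove $\int\Delta^2d\mu\le C\theta^{1/4}\nu_n$ for both choices of $v'$. Indeed, the second choice gives the first bound in (12). It also shows that the change in the factor $n/l$ and the $\theta n$ new observations contribute at most $C\theta\nu_n$ to the second bound. The first choice accounts for the rest.

Since $|\mathbf K|^2\le CK$, a computation of means and variances gives

$$E|v-v'|^2\le C\theta(1+\b ar g).\tag{13}$$

In case (A), $|\nabla^2\Phi|\le C/m$. The density of $\mu$ has squared $L^2$ norm $m^2h^{-d}\|f\|_2^2$. By the inequalities of Cauchy–Schwarz and Young,
$$\int\Delta^2d\mu\le C\theta m^{-2}\int(|\mathbf K|*\mu)(1+\bar g)\le C\theta h^{-d}.$$

In case (B), $v$ and $v'$ lie in a convex cone $\{|v|\le Cv_0\}$, on which $|\nabla^2\Phi|\le C/v_0$. Suppose $v_0\le v_0'$. At a fraction $t'$ of the way from $v$ to $v'$, the zeroth coordinate is at least $v_0$ and at least $v_0^{1/4}(t'v_0')^{3/4}$. Also $|v-v'|\le Cv_0'$. Therefore, in either order of $v_0$ and $v_0'$,
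$$|\nabla\Phi(v)-\nabla\Phi(v')|\le C\min(q,q^{1/4}),\qquad q=\frac{|v-v'|}{\min(v_0,v_0')}.$$

Always $\min(v_0,v_0')\ge ctK_x$. By Chernoff's bound this minimum is at least $\bar g/4$ except with probability $2e^{-c\bar g}$. Use the bound $q$ when it is at least $\bar g/4$ and $\bar g\ge1$. Otherwise use $q^{1/4}$ and Hölder's inequality. With (13) we obtain

$$\Delta(x)\le C\theta^{1/8}\int K_x^{3/4}(1+\bar g)^{-1/2}dy.\tag{14}$$

By (K.iii), $1+\bar g\ge c(1+\mu_x)K_x$. Hence $\Delta(x)^2\le C\theta^{1/4}/(1+\mu_x)$, and we integrate against $\mu$. □

## 3 Central Limit Theorem

The next theorem is our main result. It needs neither (A) nor (B). Let $\mathcal N$ denote the standard normal distribution function.

**Theorem 2.** *Assume (h), (K.i), (K.ii), (φ.i), (φ.ii) and (f). Then for every $\varepsilon>0$ and all large $n$,*

$$\sup_t|\Pr\{W_n\le t\}-\mathcal N(t)|\le C_\varepsilon n^\varepsilon h^{d(1-2\alpha/r)/5}.\tag{15}$$

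*In particular $W_n\to_dN(0,1)$. Moreover $\sigma_n^2\ge c\,n^{-2}h^{-4k-d}$ for large $n$, and $E|W_n|^p=O(1)$ for every $p\geq 1$. If $\alpha=0$, no integrability or smoothness of $f$ is required.*

**Remark 2.** The theorem includes the range $nh^{4k+d}\to0$, where the variance is of larger order than $1/n$ however smooth $f$ is. It also includes densities with jumps, zeros or arbitrarily heavy tails, for which the influence function may have infinite variance or fail to exist.

### 3.1 A General Normal Approximation

For arbitrary $f$ we have no formula for $\sigma_n$. We therefore need a bound that compares the influence of a single observation with the true standard deviation, whatever that is. It rests on three known inequalities.

**Fact 1.** *Let $d_1,\dots,d_n$ be martingale differences for a filtration $(\mathcal F_i)$, let $V^2=\sum E(d_i^2\mid\mathcal F_{i-1})$, and let $p\ge2$.*

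(a) (Heyde and Brown, 1970; Haeusler, 1988)
$$\sup_t\Big|\Pr\Big\{\sum d_i\le t\Big\}-\mathcal N(t)\Big|\le C\Big(\sum Ed_i^4+E(V^2-1)^2\Big)^{1/5}.$$

(b) (Burkholder, 1973) $\|\sum d_i\|_p\le C_p(\|V\|_p+\|\max|d_i|\|_p)$.

(c) (Boucheron et al., 2005) *Let $S$ be a function of independent variables, and obtain $S^{(j)}$ by replacing the $j$th one with an independent copy. If $E'$ is expectation over the copies, then*
$$\|(S-ES)_+\|_p\le C_p\Big\|\Big(\sum_jE'(S-S^{(j)})_+^2\Big)^{1/2}\Big\|_p.$$

**Proposition 1.** *Let $F$ be a bounded statistic of i.i.d. variables $\xi_1,\dots,\xi_n$ with law $P$, defined also when observations are deleted. Suppose there are a symmetric function $b\ge0$ and a random variable $Y=Y(\xi_1,\dots,\xi_n)$ such that for all $i\ne j$ and all $x,x'$,*

$$|D_i^xF|\le Y,\qquad|D_i^xD_j^{x'}F|\le b(x,x')+\frac Yn,\qquad\sum_{j=1}^nb(x,\xi_j)\le Y.\tag{16}$$

*Let $\mathcal F_l=\sigma(\xi_1,\dots,\xi_l)$, $s^2=\operatorname{Var}F$ and $\varsigma_l^2=\operatorname{Var}E(F\mid\mathcal F_l)$. Then for $p\ge2$,*

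$$\|F-EF\|_p\le C_p(s+\|Y\|_p).\tag{17}$$

*If $s>0$, then for $0\le l<n$,*

$$E\sup_t\big|\Pr\{F-EF\le ts\mid\mathcal F_l\}-\mathcal N(t)\big|\le C\Big(\frac{\|Y\|_4+\varsigma_l}s\Big)^{2/5}.\tag{18}$$

This is a relative of the second order Poincaré inequalities of Chatterjee (2009) and Last, Peccati and Schulte (2016). Controlling the norm of a gradient by the operator norm of a Hessian is a device from Bobkov, Götze and Sambale (2019). The use of martingale differences to avoid a comparison of variances occurs in Janson (2021).

*Proof.* Put $A_i(x)=E(D_i^xF\mid\mathcal F_{i-1})$ and $\tilde A_i=A_i-\int A_i\,dP$. The martingale differences of $F$ are $d_i=\tilde A_i(\xi_i)$. Let
$$V_l^2=\sum_{i\le l}\int\tilde A_i^2\,dP,\qquad Y^*=\max_{0\le i\le n}E(Y\mid\mathcal F_i).$$
Then $EV_l^2=\varsigma_l^2$ and $|d_i|\le2E(Y\mid\mathcal F_{i-1})\le2Y^*$. Doob's inequality gives $\|Y^*\|_p\le2\|Y\|_p$. By (16) and symmetry, $n\int b(x,x')P(dx)\le EY\le Y^*$ for every $x'$.

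We claim that

$$\sum_jE'(V_l-V_l^{(j)})_+^2\le18\,Y^{*2}.\tag{19}$$

Assume $V_l>0$ and put $e_i=\tilde A_i/V_l$. These functions are centered, and $\sum_{i\le l}\int e_i^2dP=1$. By Cauchy–Schwarz and (16),
$$V_l-V_l^{(j)}\le\sum_{i\le l}\int e_i(A_i-A_i^{(j)})\,dP\le\sum_{i\le l}\int|e_i(x)|\Big\{b(x,\xi_j)+b(x,\xi_j')+\frac{2Y^*}n\Big\}P(dx).$$
Here $A_i=A_i^{(j)}$ for $i\le j$, while for $i>j$ the difference is a conditional expectation of two second differences. For any $x'$,
$$\Big(\sum_i\int|e_i(x)|b(x,x')P(dx)\Big)^2\le Y^*\sum_i\int e_i(x)^2b(x,x')P(dx).$$
After squaring, applying $E'$ and summing over $j$, each of the two $b$ terms contributes at most $Y^{*2}$. The third term contributes at most $4Y^{*2}$. This proves (19).

Fact 1(c) now gives $\|V_l\|_p\le\varsigma_l+C_p\|Y\|_p$, and (17) follows from Fact 1(b).

Write $B=\|Y\|_4$. Since $(V_n^2-(V_n^{(j)})^2)_+\le2V_n(V_n-V_n^{(j)})_+$, the Efron–Stein inequality, (19) and the bound on $d_i$ yield
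$$\operatorname{Var}(V_n^2)+\sum Ed_i^4\le CE(V_n^2Y^{*2})\le CB^2(s+B)^2.$$
Also $EV_l^4\le C(\varsigma_l+B)^4$.

To prove (18) we may assume $B+\varsigma_l\le s$. Apply Fact 1(a), conditionally on $\mathcal F_l$, to $d_{l+1}/s,\dots,d_n/s$. By Jensen's inequality the expected error is at most $C((B+\varsigma_l)/s)^{2/5}$. The shift by $\sum_{i\le l}d_i/s$ adds at most $\varsigma_l/s$. □

### 3.2 Proof of Theorem 2

We show that $Y$ is small for $F=J$, and that $s_n$ is large.

**Lemma 2.** *Under the assumptions of Theorem 2, for each $\varepsilon>0$ the statistic $J$ satisfies (16) with $\|Y\|_p\le C_{p,\varepsilon}n^\varepsilon h^{-\alpha d/r}$ for all $p$.*

*Proof.* Take $\varepsilon<\min(\tau,1/8)$ and put $M=h^{-\alpha d/r}$. Define the random set
$$\mathcal B=\{y:|g(y)-\bar g(y)|>\bar g(y)/2+n^\varepsilon\}.$$
Rosenthal's inequality gives $E|g-\bar g|^q\le C_q(\bar g^{q/2}+\bar g)$ for $q\ge2$. Hence $\Pr\{y\in\mathcal B\}\le C_q\bar g(y)n^{-\varepsilon q/2}$. Since $\int g=\int\bar g=n$, the Lebesgue measure $|\mathcal B|$ is at most $2n$, and all its moments are smaller than every power of $1/n$.

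Let $v$ be an argument of $\Phi$ in (10) or (11). By (f), $\bar g/m\le Ch^{-d/r}$. So $(1+v_0/m)^\alpha$ is at most $CM$ off $\mathcal B$, and at most $n^C$ on $\mathcal B$. From (9), (10) and $v_0\ge tK_x$,
$$|D_i^xJ|\le Cn^{2\varepsilon}M+n^C|\mathcal B|.$$

In (11) we have $v_0^{1+\varepsilon}\ge(tK_x)^{1-2\varepsilon}(t'K_{x'})^{3\varepsilon}$. Therefore
$$\int_0^1\!\!\int_0^1|\mathbf K_x||\mathbf K_{x'}|v_0^{-1-\varepsilon}dt\,dt'\le CK_x^\varepsilon K_{x'}^{1-4\varepsilon}.$$
If $y\notin\mathcal B$ and $\bar g\ge8n^\varepsilon$, then $v_0\ge\bar g/4$, and the right side may be divided by $\bar g$. Thus the part of (11) over the complement of $\mathcal B$ is bounded by
$$b_0(x,x')=Cn^{3\varepsilon}M\int\frac{K_x^\varepsilon K_{x'}^{1-4\varepsilon}}{1+\bar g}\,dy.$$
By symmetry it is bounded by $b(x,x')=\min\{b_0(x,x'),b_0(x',x)\}$. The part over $\mathcal B$ is at most $n^C|\mathcal B|$.

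Finally, Hölder's inequality gives $\sum_jK_{\xi_j}^{1-4\varepsilon}\le n^{4\varepsilon}(1+g)$, which off $\mathcal B$ is at most $Cn^{5\varepsilon}(1+\bar g)$. So (16) holds with $Y=Cn^{8\varepsilon}M+n^C|\mathcal B|$. Since $\varepsilon$ is arbitrary, the lemma follows. □

As $\alpha/r<1/2$, we can choose $Y$ and $\kappa>0$ so that for all $p$,

$$\|Y\|_p\le C_pn^{-\kappa}h^{-d/2}.\tag{20}$$

Define $a_1(x)=ED_1^xJ$, $\bar a_1=\int a_1dP$ and $a_2(x,x')=ED_1^xD_2^{x'}J$.

**Lemma 3.** *Under the assumptions of Theorem 2,*

$$h^{-d}+\int(a_1-\bar a_1)^2d\mu+\iint a_2^2\,d\mu\,d\mu\le Cs_n^2.\tag{21}$$

*Proof.* By (16), $\int|a_2(x,x')|P(dx')\le2EY/n$ for all $x$. So $a_2$ differs from its doubly centered version by at most $6EY/n$. The first two terms of the Hoeffding decomposition of $J$ therefore bound the two integrals in (21) by $C(s_n^2+(EY)^2)$. In view of (20), it remains to prove $\iint a_2^2\,d\mu\,d\mu\ge ch^{-d}$.

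Let $x$ be a Lebesgue point of $f$ with $(f(x),x)\in O$. We claim that for all sufficiently small $z$,

$$\liminf_{n\to\infty}m\,a_2(x/h,\,x/h+z)>0.\tag{22}$$

Translate so that $x=0$, and let $|z|\le1$. Constants may depend on this Lebesgue point. We use the fact that $\int L(y)f(hy)dy\to f(0)\int L$ whenever $L$ has an integrable, radially nonincreasing majorant (Stein, 1970). Note that (K.i) makes $K$ decrease faster than any power.

*Domination.* Choose $r_0\le1$ so that $K$ is bounded below on $\{|y|\le r_0\}$. Consider the event $\Omega_n$ that both of the following hold for the points $\xi_3,\dots,\xi_n$:

- every ball of radius $r_0$ centered in $\{|y|\le3\}$ contains at least $cm$ of them;
- for every $R\ge1$, the ball $\{|y|\le R\}$ contains at most $CmR^d$ of them.

The first requirement reduces to finitely many balls, and the second to integers $R\le n$. Since $m\ge n^\tau$, Chernoff's bound shows that for suitable $c,C$ the probability of $\Omega_n^c$ is smaller than every power of $1/n$. As $|J|\le n^C$, we may disregard $\Omega_n^c$.

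Let $v$ be the argument in (11) for the points $0$ and $z$, and put $\bar K(y)=\sup_{|y'|\le1}K(y-y')$. On $\Omega_n$ we have $v_0\ge cm\bar K(y)$. To see this, use the ball centered at $y$ if $|y|\le3$, and the ball centered at $2y/|y|$ otherwise.

Let $\tilde v$ be formed like $v_0$, with $K^{1/2}$ in place of $K$. On $\Omega_n$ both $v_0$ and $\tilde v$ are at most $Cm(1+|y|)^d$. By (K.ii) and Hölder's inequality, $|v|\le C_\varepsilon v_0(\tilde v/v_0)^\varepsilon$. It follows from (8) that $m$ times the integrand in (11) is bounded in absolute value by the integrable function $C(1+|y|)^C\bar K(y)^{1/2}$.

*The limit.* Fix $y,t,t'$. The mean of $v/m$ tends to $f(0)\int\mathbf K=f(0)\mathbf e$, and its variance is $O(1/m)$. Hence $h\lambda\to0$ and $v_0/m\to f(0)$ in probability. By (8), $m\Phi_{\beta\gamma}(v)\to0$ in probability unless $|\beta|=|\gamma|=k$. In that case $m\Phi_{\beta\gamma}=\varphi_{\beta\gamma}$. So (φ.i), (φ.ii) and Fatou's lemma give
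$$\liminf m\,a_2(0,z)\ge\int\Big(\sum_{|\beta|=k}w_\beta\partial^\beta K\Big)^2-C\|\mathbf K\|_{L^2}\|\mathbf K_z-\mathbf K\|_{L^2}.$$
The first term is positive, because the Fourier transform of $\sum w_\beta\partial^\beta K$ is a nonzero polynomial times that of $K$. The second tends to zero with $z$. This proves (22).

Now
$$h^d\iint a_2^2\,d\mu\,d\mu\ge\iint_{|z|\le1}\min\{m^2a_2(x/h,x/h+z)^2,1\}\,\min\{f(x),1\}\,f(x+hz)\,dz\,dx.$$
Continuity of translation in $L^1$ lets us replace $f(x+hz)$ by $f(x)$ with error $o(1)$. By (22) and Fatou's lemma, the lower limit of the right side is positive. □

Theorem 2 follows from Lemmas 2 and 3 and Proposition 1, with $l=0$ in (18). □

## 4 Laws of the Iterated Logarithm

The statement to be proved is

$$\limsup_{n\to\infty}\ \pm\frac{T(\widehat f_h)-ET(\widehat f_h)}{\sigma_n\sqrt{2\log\log n}}=1\quad\text{a.s.}\tag{23}$$

To pass from a subsequence to all integers we use two more conditions.

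(V) Case (A) or (B) holds, and $\nu_n/(n^2h^{4k})=O(\sigma_n^2)$.

(h′) $\#\{i\le n:h_{i+1}\ne h_i\}\le(\log n)^{1+o(1)}$.

**Theorem 3.** *Under the assumptions of Theorem 2:*

(a) *relation (23) holds as $n$ runs through the powers of 2, so that along all integers the upper limit is at least 1;*

(b) *if also (V) and (h′) hold, then (23) holds along all integers.*

**Remark 3.** Every regularly varying bandwidth sequence is asymptotically equivalent to one satisfying (h′): update it only at the times $\lceil\exp(j/\log j)\rceil$. The sequence $n^{-\gamma}$ itself does not satisfy (h′), and we do not prove (b) for it.

### 4.1 Proof of Theorem 3

(a) The upper bound follows from (15) and the Borel–Cantelli lemma.

For the lower bound let $0<\varepsilon<1$ and $n_j=2^{\lfloor j^{1+\varepsilon}\rfloor}$. Since $J$ is symmetric, its Hoeffding decomposition gives $\varsigma_l^2\le(l/n)s_n^2$. Thus the bounds (18), with $n=n_j$ and $l=n_{j-1}$, are summable in $j$.

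For $t_j=\sqrt{2(1-\varepsilon)\log\log n_j}$ we have $1-\mathcal N(t_j)=j^{-1+\varepsilon^2+o(1)}$. Consequently
$$\sum_j\Pr\{\pm W_{n_j}>t_j\mid X_1,\dots,X_{n_{j-1}}\}=\infty\quad\text{a.s.}$$
Lévy's conditional Borel–Cantelli lemma finishes (a).

(b) Cut the integers into blocks wherever $h_n$ changes and at the points $\lceil\exp(i^{1/(1+\varepsilon)})\rceil$. Let $n_j$ now be the first element of the $j$th block, and $(1+\theta_j)n_j$ its last element. By (h′),
$$\log n_j\ge cj^{1/(1+\varepsilon)},\qquad\theta_j\le C(\log n_j)^{-\varepsilon}.$$
By (15) and Borel–Cantelli, $|W_{n_j}|\le\sqrt{2(1+2\varepsilon)\log\log n_j}$ for all large $j$, almost surely.

Fix a block and put $n=n_j$. For $l<l'$ in the block, let $\theta=(l'-l)/n$. Lemma 1 and (V) give $n\operatorname{Var}\ell(\xi_1)\le Cs_n^2$, and then

$$\operatorname{Var}(J_{l'}-J_l)\le C\theta^{1/4}\nu_n+2\theta n\operatorname{Var}\ell(\xi_1)\le C\theta^{1/4}s_n^2.\tag{24}$$

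Apply Lemma 2 with sample sizes $l$ and $l'$, and cover $\{1,\dots,l'\}$ by two sets of $l$ indices. This shows that $J_{l'}-J_l$ satisfies (16) with a variable $Y$ obeying (20).

Put $M_l=(J_l-EJ_l)/s_n$ and $\kappa'=\min(\kappa,1/8)$. Since $\theta\ge1/n$, (17), (21) and (24) imply
$$\|M_{l'}-M_l\|_p\le C_p(\theta^{1/8}+n^{-\kappa})\le 2C_p\theta^{\kappa'}.$$
For $p\kappa'>1$, dyadic chaining gives $E\max_l|M_l-M_n|^p\le C\theta_j^{p\kappa'}$. This is summable in $j$ when $p$ is large, so the maximum tends to zero almost surely. By (24), $\operatorname{Var}J_l/s_n^2\to1$ uniformly over the block. The upper limit in (23) is therefore at most $\sqrt{1+2\varepsilon}$. Let $\varepsilon\downarrow0$. □

### 4.2 Examples

Condition (V) says that $\nu_n\le Cs_n^2$.

**Example 1.** By (21), (V) holds automatically in case (A), and in case (B) when $f$ has bounded support. In particular, under (h′) the full LIL holds for $\int|\nabla^kf|^2$ whenever $f\in L^r$ for some $r>2$.

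**Example 2.** Under (K.iii), (V) holds for $T_3$ and every density.

Here $\Phi(v)=v\log(v/m)$. The logarithm of the argument in (10) is uniformly Lipschitz in $y$. With the bounds of Jensen and Chernoff this gives, uniformly in $x$,
$$a_1(x)=\log\{(1+\bar g(x))/m\}+O(1).$$
Choose $\delta>0$ such that $P\{\bar g\ge\delta m\}\ge1/2$ for large $n$. If $\delta'$ is small, the values of $a_1$ on this set exceed those on $\{\bar g\le\delta'm\}$ by at least 1. By (21), $\mu\{\bar g\le\delta'm\}\le Cs_n^2$.

Since $\log\bar g$ is Lipschitz and $\int\bar g=n$, at most $Ch^{-d}$ cells meet $\{\bar g>\delta'm\}$. Hence $N_n\le Cs_n^2$.

## 5 Application to the Estimation of the Fisher Information

Theorems 2 and 3(a) apply to $I(\widehat f_h)$ for every density on $\mathbb R^d$ and every kernel satisfying (K.i) and (K.ii). We now take $d=1$ and $K(y)=\frac12e^{-|y|}$. This kernel is the Green's function of $1-d^2/dy^2$, a property also exploited by Eggermont and LaRiccia (1999). For a density $q$ put $\Lambda_q=(q'/q)^2-2q''/q$, and let
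$$Z_h^0(x)=\int\Lambda_{f_h}(x+hy)K(y)\,dy.$$

**Theorem 4.** *Let $d=1$ and $K(y)=\frac12e^{-|y|}$, and assume (h).*

(a) *For every density, (V) holds for $I$. Hence so does the full LIL (23) under (h′). Moreover*
$$\operatorname{Var}I(\widehat f_h)\asymp\frac{\operatorname{Var}Z_h^0(X)}n+\frac{N_n}{n^2h^4},\qquad0\le EI(\widehat f_h)-I(f_h)\le\frac{CN_n}{nh^2}.$$

(b) *Let $f$ be absolutely continuous with $I(f)<\infty$. Then the following are equivalent: $I(\widehat f_h)\to I(f)$ almost surely; $I(\widehat f_h)\to I(f)$ in probability; $N_n=o(nh^2)$.*

(c) *Let $f$ and $f'$ be absolutely continuous, with $E(f'/f)^4(X)+E(f''/f)^2(X)<\infty$. Then $\sqrt n\{I(\widehat f_h)-EI(\widehat f_h)\}$ is tight if and only if $N_n=O(nh^4)$. If $N_n=o(nh^4)$, it converges in law to $N(0,\operatorname{Var}\Lambda_f(X))$.*

**Remark 4.** For bounded support, $N_n\asymp1/h$, and the condition in (b) is $nh^3\to\infty$. For a normal density, $N_n\asymp\sqrt{\log n}/h$. For a Cauchy density, $N_n\asymp\sqrt{n/h}$, and the condition is $nh^5\to\infty$. The customary bandwidth $n^{-1/5}$ therefore gives an inconsistent estimator of the Cauchy Fisher information.

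### 5.1 Proof of Theorem 4(a)

Here $\Phi(v)=v_1^2/v_0$. Put $\psi=\bar g'/\bar g$, so that $|\psi|\le1$. If $\dot\mu$ is the density of $\mu$, then $\bar g''=\bar g-\dot\mu$. Thus

$$\psi'=1-\psi^2-\dot\mu/\bar g.\tag{25}$$

Integration by parts gives

$$\ell_0(x):=h^2Z_h^0(hx)=\int(2\psi K_x'-\psi^2K_x)\,dy=\int K_x(\psi^2-2)\,dy+2\int\frac{K_x}{\bar g}\,d\mu.\tag{26}$$

We have $|\nabla\Phi(\bar G+\mathbf e)-\nabla\Phi(\bar G)|\le C/(1+\bar g)$ and $1+\bar g(y)\ge(1+\bar g(x))K_x(y)$. Together with (14), these give

$$|\ell(x)-\ell_0(x)|+|a_1(x)-\ell_0(x)|\le C(1+\bar g(x))^{-1/2}\le C'(1+\mu_x)^{-1/2}.\tag{27}$$

So (6) remains true with $Z_h^0$ in place of $Z_n$.

Next, $\int\ell_0\,dP=n^{-1}\int\bar g\psi^2\le h\int|f_h'|\to0$, because $\int K'=0$. Also $N_n/n\to0$, because $nh\to\infty$. By (27), $\bar a_1\to0$.

For a small $\delta>0$, fixed below, call the cell $[z,z+1)$ *heavy* if $\mu_z\ge\delta(1+\bar g(z))$. Let $H$ be the number of heavy cells.

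*Step 1: $H\le C_\delta s_n^2$.* We use the identity

$$\Phi(v+w)=\Phi(v)+\Phi(w)-\frac{v_0w_0}{v_0+w_0}\Big(\frac{v_1}{v_0}-\frac{w_1}{w_0}\Big)^2.\tag{28}$$

Let $g_*=\sum_{i\ge3}K_{\xi_i}$ and
$$\omega=\frac{g_*}{g_*+K_x}\Big(\frac{g_*'}{g_*}-\frac{K_x'}{K_x}\Big)^2\in[0,4].$$
Since $\int\Phi(\mathbf K)=1$ and $\sup_x\int|a_2(x,\cdot)|dP\to0$, (28) gives, uniformly in $x$,
$$a_1(x)=1-E\int K_x\omega+o(1),\qquad a_2(x,x)=E\int\frac{2K_x^2\,\omega}{g_*+2K_x}.$$

Suppose that $a_1(x)<1/2$. Then $S=\int_{|y-x|\le4}K_x\omega$ satisfies $0\le S\le4$ and $ES\ge1/4$. On this interval $g_*(y)\le e^4g_*(x)$. By Cauchy–Schwarz,
$$a_2(x,x)\ge cE\frac S{1+g_*(x)}\ge\frac{c(ES)^2}{4(1+\bar g(x))}\ge\frac{c'}{1+\bar g(x)}.$$

For $|x'-x|\le1$, the quantity $a_2(x,x')-a_2(x,x)$ is an expected mixed difference of $\Phi$ in the directions $\mathbf K_x$ and $\mathbf K_{x'}-\mathbf K_x$. Its arguments satisfy $|v_1|\le v_0$ and $v_0\ge c(1+g_*(x))K_x$. Hence, using Chebyshev's inequality in the last step,
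$$|a_2(x,x')-a_2(x,x)|\le C\|\mathbf K_{x'}-\mathbf K_x\|_{L^1}\,E\frac1{1+g_*(x)}\le\frac{C'|x'-x|}{1+\bar g(x)}.$$

So there is a constant $\eta>0$, with $1/\eta$ an integer, such that every $x$ satisfies one of the following:

- $a_1(x)\ge1/2$;
- $a_2(x,x')\ge c/(1+\bar g(x))$ whenever $|x'-x|\le\eta$.

A heavy cell contains an interval $Q$ of length $\eta$ with $\mu(Q)\ge\eta\delta(1+\bar g(z))$. For this interval,
$$\int_Q\Big\{(a_1(x)-\bar a_1)^2+\int_Qa_2(x,x')^2\mu(dx')\Big\}\mu(dx)\ge c_\delta.$$
Sum over the heavy cells and use (21).

*Step 2: the other cells.* By (28) and $\bar g(y)\le\bar g(x)e^{|y-x|}$,
$$1-a_1(x)\le4\int\min(\bar g,K_x)\le C\bar g(x)^{1/2}.$$
With (27), this lets us fix $\vartheta\in(0,1)$ such that on the cell $[z,z+1)$ we have $a_1\ge1/2$ if $\bar g(z)<\vartheta$, and $|a_1-\ell_0|\le1/4$ if $\bar g(z)>1/\vartheta$.

Suppose that $\bar g(z)>1/\vartheta$ and that no cell with index $z'$, $|z'-z|\le R$, is heavy. Since always $\mu_{z'}\le2e\bar g(z')$, for $x\in[z,z+1)$ we get
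$$\int\frac{K_x}{\bar g}\,d\mu\le C\sum_{z'}e^{-|z'-z|}\frac{\mu_{z'}}{\bar g(z')}\le C'(e^{-R}+\delta e^R).$$
Choose $R$, and then $\delta$, to make this at most $1/8$. By (26), $a_1\le-1/2$ on such a cell.

It remains to count the integers with $\vartheta\le\bar g(z)\le1/\vartheta$. The function $K(y+1)+K(y-1)-2\cosh(1)K(y)$ vanishes for $|y|\ge1$ and is at least $-2$. Also $2\cosh1>3$. Decreasing $\delta$ if necessary, we get
$$\bar g(z+1)+\bar g(z-1)\ge2\cosh(1)\bar g(z)-2(\mu_{z-1}+\mu_z)\ge3\bar g(z)$$
whenever $\bar g(z)\ge\vartheta$ and $z$ is not an endpoint of a heavy cell.

From such a $z$, move to a neighbor where $\bar g$ is larger by a factor of at least $3/2$, and repeat. The walk never turns back. Since $\bar g$ is bounded, it stops at an endpoint of a heavy cell. For a given endpoint and side, the walk from the farthest starting point passes through all the other starting points. At most $1+\log_{3/2}\vartheta^{-2}$ of these have $\bar g\in[\vartheta,1/\vartheta]$. Our count is therefore at most $CH$.

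We have shown that $|a_1|\ge1/2$ outside at most $CH$ cells. As $\bar a_1\to0$, (21) and Step 1 give $N_n\le Cs_n^2$. This is (V). Combined with (6), it gives the order of the variance.

*Step 3: the mean.* Expanding $\Phi$ about $\bar G$ gives the identity

$$\Gamma_n:=nh^2\{EI(\widehat f_h)-I(f_h)\}=E\int\frac{(g'-\psi g)^2}g.\tag{29}$$

We have $|g'-\psi g|\le2\min(g,|G-\bar G|)$. Treating $g\ge\bar g/2$ and $g<\bar g/2$ separately, we see that the integrand is at most $C\min(|G-\bar G|,|G-\bar G|^2/\bar g)$.

Split $G-\bar G=G_1+G_2$ into the centered contributions of the cells with $\mu_z\le1$ and with $\mu_z>1$. Since $\bar g\ge c\mu_zK_z$,
$$\Gamma_n\le CE\int\Big(|G_1|+\frac{|G_2|^2}{\bar g}\Big)\le C\sum_{\mu_z\le1}\mu_z+C\sum_{\mu_z>1}\int\frac{\mu_zK_z^2}{\bar g}\le CN_n.\qquad\square$$

### 5.2 Proof of Theorem 4(b) and (c)

Let $\zeta$ have density $K$ and be independent of $X$. If $\chi(X)\in L^p$, $1\le p<\infty$, then

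$$E\{\chi(X)\mid X+h\zeta\}\to\chi(X)\quad\text{in }L^p.\tag{30}$$

For bounded continuous $\chi$ the error is at most $2\|\chi(X+h\zeta)-\chi(X)\|_p$, and the general case follows by approximation. Taking $\chi=f'/f$, whose conditional expectation is $(f_h'/f_h)(X+h\zeta)$, shows that $I(f_h)\le I(f)$ and $I(f_h)\to I(f)$.

(b) We first prove the reverse bound

$$N_n\le C\Gamma_n+o(nh^2).\tag{31}$$

Group the cells into intervals $Q$ of length 4.

Suppose that $\int_Q\psi^2<1$. Then (25) gives $\int_Qd\mu/\bar g\ge1$, so $\bar g\le C\mu(Q)$ on $Q$. Also $\psi^2\le1/2$ on at least half of $Q$. At such a point, $g'-\psi g$ is a sum of independent centered variables, the $i$th having modulus at least $c1\{\xi_i\in Q\}$. The Marcinkiewicz–Zygmund inequality gives
$$E|g'-\psi g|\ge cE\big(\#\{i:\xi_i\in Q\}\big)^{1/2}\ge\frac{c\,\mu(Q)}{\sqrt{1+\mu(Q)}}.$$
By Cauchy–Schwarz, $Q$ contributes at least $c\min(\mu(Q),1)$ to (29).

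Suppose instead that $\int_Q\psi^2\ge1$. Then $\mu(Q)\le C\min_Q\bar g\le C'\int_Q\bar g(\psi^2-\frac18)_+$. By the conditional Jensen inequality, the total $\mu$-measure of these intervals is at most
$$Cn\,E\Big(h^2(f'/f)^2(X)-\tfrac18\Big)_+=o(nh^2).$$
This proves (31).

By (26), $|\ell_0(x)|\le3\int K_x|\psi|$. Hence (a) gives $s_n^2\le C(nh^2+N_n)$. Moreover $N_n\ge c/h\ge cn^\tau$, because the averages of $f$ over the grid intervals converge to $f$ in $L^1$.

If $N_n=o(nh^2)$, then $EI(\widehat f_h)\to I(f)$ by (a), and $\sigma_n=s_n/(nh^2)=O(n^{-\tau/2})$. The moment bounds in Theorem 2 give almost sure convergence.

If $N_n\ge\varepsilon nh^2$ along a subsequence, then along it $\Gamma_n\ge cN_n$ by (31), while $s_n=o(N_n)$. So $I(\widehat f_h)-I(f_h)\ge c\varepsilon/2$ with probability tending to one, and convergence in probability fails.

(c) Apply (30) to $f'/f$ with $p=4$ and to $f''/f$ with $p=2$. This gives $\Lambda_{f_h}(X+h\zeta)\to\Lambda_f(X)$ in $L^2$. Conditioning on $X$, we get $Z_h^0(X)\to\Lambda_f(X)$ in $L^2$.

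By Theorem 2, tightness is equivalent to $n\sigma_n^2=O(1)$. By (a), this is equivalent to $N_n=O(nh^4)$. If $N_n=o(nh^4)$, the remainder in (6), taken with $Z_h^0$, is $o(n^{-1/2})$ in $L^2$. The stated limit follows. □
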